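\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eg}{\varepsilon^{\rm gen}}
\newcommand{\et}{\varepsilon^{\rm train}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Rigorous asymptotics of Sobolev training for random feature models\\ with gradient sketches of any sublinear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

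\begin{abstract}
Sobolev training fits a model to the values of a target function and to its gradients, which are often sketched onto $k$ random directions. For random feature (RF) models and fixed $k$, Fisher, Li, Marzouk and Schorlepp predicted the high-dimensional errors from the replica method and a conjectured Gaussian equivalence. We prove their prediction and extend it to every sketch dimension $k=o(d)$, where $d$ is the input dimension. This range cannot be enlarged. The errors are given by a fixed point in two scalar unknowns, and nonsmooth activations such as ReLU are allowed. Away from the interpolation threshold, we also prove their conjecture that the formulas persist as the regularization vanishes. Finally, we show that throughout our regime the sketched gradients never improve function prediction: training on function values alone, with an explicitly adjusted ridge, is asymptotically at least as accurate.
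\end{abstract}

\tableofcontents

\section{Introduction}

Many simulators return the gradient of their output at little extra cost. Sobolev training \cite{Cz} uses this information by penalizing the mismatch in the gradients as well as in the values. In high dimensions one usually compares only a few directional derivatives \cite{Cz,DINO}. It is natural to ask what such a sketch is worth, and how many directions are needed before it helps.

Fisher, Li, Marzouk and Schorlepp \cite{FLMS} studied this question for the RF model \cite{RR}. They let the dimension $d$, the sample size $n$ and the width $p$ grow proportionally, with a fixed number $k$ of sketch directions. Their main result is a fixed-point system for the training and generalization errors, whose coefficients are evaluated by operator-valued free probability. It has three limitations. It rests on the replica method and on a Gaussian equivalence that is only checked numerically. It needs $k=O(1)$, because the replica calculation tracks finitely many overlaps. It also needs a positive ridge, and the ridgeless limit is left as a conjecture.

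We address all three. The resulting picture is simple. The errors are those of two separate kernel ridge regressions, one for the values and one for the derivatives. Finite width couples them in two ways: it increases both ridges, and it adds a random perturbation to both targets. For function prediction, the first effect can be reproduced by tuning the ridge and the second is harmful. The gains in function prediction that \cite{FLMS} observe at equal ridge are therefore due to implicit regularization.

\subsection{Main contributions}

\begin{enumerate}
\item We determine the training and generalization errors for $n\asymp d$, every $k=o(d)$, and every width $p\gtrsim(k+1)n$ (Theorem~\ref{thm:main}). The formulas involve only the Marchenko--Pastur law and a $\chi^2_k$ variable. For fixed $k$ they agree with the replica prediction (Proposition~\ref{prop:replica}).
\item We prove that the ridgeless and high-dimensional limits commute on both sides of the threshold $p=(k+1)n$ for bounded $k$, and above the threshold for all $k=o(d)$ (Theorem~\ref{thm:ridgeless}).
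\item We give an explicit ridge at which $L^2$ training predicts function values at least as well as Sobolev training, and we compute the gap (Theorem~\ref{thm:nogain}).
\item We show that both the formulas and this comparison can fail when $k$ is any fixed fraction of $d$ (Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:theory} states the main theorem, Section~\ref{sec:cons} develops its consequences, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\begin{remark}
The main difficulty for growing $k$ is that function values form only a fraction $1/(k+1)$ of the data. An approximation that is accurate for the whole Gram matrix says nothing about them. We therefore prove every estimate at the scale of the block that it concerns. The key input is Lemma~\ref{lem:quad}, a concentration bound for quadratic forms with one side restricted to a block.
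\end{remark}

\subsection{Related literature}

\subsubsection{Errors of random feature models}

Without gradients, the proportional asymptotics were proved by Mei and Montanari \cite{MM}, and Gaussian equivalence by Hu and Lu \cite{HL}. The description of finite width through an effective ridge is due to Jacot et al.\ \cite{Ja}. General deterministic equivalents appear in \cite{DLM,SDCL}, and Morisset, Durmus and Hardy \cite{MDH} treat the dependent rows created by data augmentation. These equivalents assume concentrated feature vectors. Here each neuron carries a random multiplier that does not concentrate for fixed $k$, the derivative features may be discontinuous, and each sample contributes a growing number of dependent rows.

\subsubsection{Random matrix tools}

We remove one neuron at a time, as in Louart, Liao and Couillet \cite{LLC}, and linearize kernel matrices as in El Karoui \cite{EK10}. Fixed points that average over a non-concentrating variable are familiar from elliptical models \cite{EK09} and spiked RF models \cite{Da}. Our stability argument uses the convexity of a log-determinant, a device from robust covariance estimation \cite{Wi}. Discontinuous features are handled by an inequality of Chen, Dafnis and Paouris \cite{CDP}; see \cite{ZV} for a related subgaussian bound. The ridgeless limit uses the small-ball method of Koltchinskii and Mendelson \cite{KM}.

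\subsubsection{Theory of Sobolev training}

The model, the role of the random alignment $\varpi$ defined below, and the predicted threshold $p=(k+1)n$ are all from \cite{FLMS}, which also surveys earlier approximation and optimization results. By solving their equations numerically, those authors found that gradients do not improve function prediction at very large width. Theorem~\ref{thm:nogain} proves a statement of this kind at all widths in our regime.

\section{Theoretical result: Errors under sketched Sobolev loss for $k=o(d)$}\label{sec:theory}

\subsection{Setup}

We use the model of \cite{FLMS}. Let $\theta_0,\dots,\theta_p\sim\cN(0,I_d/d)$ and $x_1,\dots,x_n\sim\cN(0,I_d)$, and let $V\in\R^{d\times k}$ have standard normal entries, all independently. Put $\Theta=[\theta_1,\dots,\theta_p]$ and $\varpi=V^\top\theta_0$. The network is $f_w(x)=w^\top\sigma(\Theta^\top x)$. The data are
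\[
(y_i,y_i')=\big(\phi(\theta_0^\top x_i),\ \varpi\,\phi'(\theta_0^\top x_i)\big)+\eta_i\in\R\times\R^k,
\]
with independent noise $\eta_i\sim\cN(0,C_\eta)$. The weights $w^*$ minimize
\begin{equation}\label{eq:obj}
\sum_{i=1}^n\Big[(y_i-f_w(x_i))^2+\tau\|y_i'-V^\top\nabla f_w(x_i)\|^2\Big]+\lambda p\|w\|^2 ,
\end{equation}
which is $2n$ times the objective of \cite{FLMS}.

The subscript $a$ refers to values, $c$ refers to gradients, and $b,e$ range over $\{a,c\}$. Averaging over a fresh sample only, define
\[
\eg_a(w)=\E_{x,y}(y-f_w(x))^2,\qquad \eg_c(w)=k^{-1}\E_{x,y'}\|y'-V^\top\nabla f_w(x)\|^2 .
\]
Let $\et_b(w)$ be the corresponding averages over the training set. We write
\[
k_a=1,\quad k_c=k,\quad n_b=k_bn,\quad N=(k+1)n,\quad \alpha_b=n_b/p,\quad \lambda_a=\lambda,\quad\lambda_c=\lambda/\tau .
\]
The case $k=0$, in which every term indexed by $c$ is omitted, is $L^2$ training. With $\omega\sim\cN(0,1)$, we assume the following.

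\begin{itemize}
\item[(A1)] As $d\to\infty$, we have $n/d\to r\in(0,\infty)$, $k=o(d)$, and $p\ge c_0N$ for a constant $c_0>0$. The parameters $\lambda,\tau$ stay in a compact subset of $(0,\infty)$, and $\|C_\eta\|$ stays bounded.
\item[(A2)] The functions $\sigma,\phi$ are fixed and Lipschitz, and $\E\sigma'(\omega)\neq0$. Moreover, $\E\sigma(\omega)\ne0$, or $\E\phi(\omega)=0$, or $\sigma$ is odd.
\end{itemize}

Assumption (A1) contains the regime of \cite{FLMS} and puts no upper bound on $p$. Assumption (A2) covers ReLU, SiLU and erf with every Lipschitz teacher.

The activation enters through two affine functions. With $\sigma_a=\sigma$ and $\sigma_c=\sigma'$, set
\[
\kappa_b=\E[\omega\sigma_b(\omega)],\qquad \kappa_{*b}^2=\Var\sigma_b(\omega)-\kappa_b^2,\qquad g_b(x)=\kappa_b^2x+\kappa_{*b}^2 .
\]
The data enter through $\psi_b(x)=F_bx+S_b$, where
\begin{align*}
F_a&=(\E[\omega\phi(\omega)])^2,& F_a+S_a&=\E(\phi(\omega)-\bar\phi)^2+(C_\eta)_{00},\\
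F_c&=\frac{\|\varpi\|^2}{k}(\E[\omega\phi'(\omega)])^2,& F_c+S_c&=\frac{\|\varpi\|^2}{k}\Var\phi'(\omega)+\frac1k\sum_{j=1}^k(C_\eta)_{jj}.
\end{align*}
Here $\bar\phi=\E\phi(\omega)$ if $\E\sigma(\omega)\neq0$, and $\bar\phi=0$ otherwise.

\subsection{Training and generalization errors from a scalar fixed point}

Let $\mu$ be the limiting spectral law of $(x_i^\top x_j/d)_{i,j\le n}$, that is, the Marchenko--Pastur law of ratio $r$ and mean one. For $\zeta\sim\cN(0,I_k)$ put $\varrho_a=1$ and $\varrho_c=\|\zeta\|^2/k$. The two unknowns $s_a,s_c$ solve
\begin{equation}\label{eq:fp}
s_b=\E[\varrho_b\hat s],\qquad\text{where}\quad \hat s=\frac1{1+t_a+t_c\varrho_c},\qquad t_b=\alpha_b\int\frac{g_b\dd\mu}{\lambda_b+s_bg_b}.
\end{equation}
Given the solution, define
\[
m_b=\int\frac{\dd\mu}{\lambda_b+s_bg_b},\qquad \langle f\rangle_b=\int\frac{f\dd\mu}{(\lambda_b+s_bg_b)^2}.
\]
Finally, define $2\times2$ matrices $J,D$ and vectors $\beta,u,v\in\R^2$ by
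\begin{equation}\label{eq:lin}
\begin{gathered}
J_{be}=\E[\varrho_b\varrho_e\hat s^2],\qquad D=\diag(D_a,D_c),\qquad D_b=\alpha_b\langle g_b^2\rangle_b,\\
\beta_b=\alpha_b\langle g_b\psi_b\rangle_b,\qquad u=(I-DJ)^{-1}\beta,\qquad v=Ju .
\end{gathered}
\end{equation}
Lemma~\ref{lem:fp} shows that \eqref{eq:fp} has a unique positive solution and that $u,v$ are well defined and nonnegative.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let
\begin{equation}\label{eq:E}
\cE_b=m_b^{-2}\,\langle\psi_b+v_bg_b\rangle_b .
\end{equation}
Then, for $b\in\{a,c\}$,
\[
\E\big|\eg_b(w^*)-\cE_b\big|\to0,\qquad
\E\big|\et_b(w^*)-\lambda_b^2m_b^2\cE_b\big|\to0,\qquad
\E\big|\,\|w^*\|^2-v_a\big|\to0 .
\]
\end{theorem}

\begin{remark}
(a) The only randomness in $\cE_b$ is its affine dependence on $\|\varpi\|^2/k$. For fixed $k$ the errors are thus asymptotically shifted and scaled $\chi_k^2$ variables, as predicted in \cite{FLMS}.

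(b) If $k\to\infty$, then $\varrho_c$ and $\|\varpi\|^2/k$ tend to one and $\alpha_a\to0$. The errors become deterministic. Up to $o(1)$, we then have $s_a=s_c=s$ and
\[
1-s=\alpha_c\int\frac{sg_c\dd\mu}{\lambda_c+sg_c},\qquad v_a=v_c=\frac{s^2\beta_c}{1-s^2D_c}.
\]
\end{remark}

\subsection{Evaluation and agreement with the replica prediction}

By the Marchenko--Pastur equation \eqref{eq:MP}, $m_b$ is the unique positive root of
\begin{equation}\label{eq:m}
\frac1{m_b}=\lambda_b+s_b\kappa_{*b}^2+\frac{s_b\kappa_b^2}{1+rs_b\kappa_b^2m_b},
\end{equation}
and $s_bt_b=\alpha_b(1-\lambda_bm_b)$. Evaluating the right side of \eqref{eq:fp} therefore takes two quadratic equations and one-dimensional $\chi^2$ averages, whatever the value of $k$. This replaces the matrix-valued subordination problems of \cite{FLMS}, whose size grows with $k$.

\begin{proposition}\label{prop:replica}
For fixed $k$, $n/p$ and $d/p$, the $L^2$ and $H^1_k$ generalization errors given by the fixed-point system of \cite[Sections 2.2--2.3]{FLMS} equal $\cE_a$ and $k\cE_c$.
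\end{proposition}

Theorem~\ref{thm:main} is proved in Appendices~\ref{app:tools}--\ref{app:proof}, and Proposition~\ref{prop:replica} in Appendix~\ref{app:replica}.

\section{Consequences of the theory}\label{sec:cons}

\subsection{Comparison with $L^2$ training at an adjusted ridge}

\begin{theorem}\label{thm:nogain}
Assume (A1) and (A2). Let $w'$ be obtained by $L^2$ training, with the same $n$ and $p$, at the ridge $\lambda'=\lambda(1+s_ct_c/s_a)$. Then $\E|\eg_a(w^*)-\eg_a(w')-\mathcal R|\to0$, where
\[
\mathcal R=\frac{\langle g_a\rangle_a}{m_a^2}\cdot\frac{\Var(\hat s)\,u_a+J_{ac}u_c}{1-s_a^2D_a}\ \ge\ 0 .
\]
If $\sigma$ is not affine, then $\mathcal R\ge c_1(kn/p)(F_c+S_c)$ for a constant $c_1>0$.
\end{theorem}

The ridge $\lambda'$ depends on neither the teacher nor the noise. In particular, the comparison holds for exact gradients and arbitrarily noisy values.

\begin{proof}
Put $s'=s_a+s_ct_c$ and $t'=s_at_a/s'$. Then $s'(1+t')=1$ by \eqref{eq:id}, and $\lambda'+s'g_a=(s'/s_a)(\lambda+s_ag_a)$. Hence $(s',t')$ solves \eqref{eq:fp} for $k=0$ at ridge $\lambda'$. This rescaling leaves $m_a^{-2}\langle\cdot\rangle_a$, $s_a^2D_a$ and $s_a^2\beta_a$ unchanged. By Theorem~\ref{thm:main}, the error of $w'$ is therefore \eqref{eq:E} with $v_a$ replaced by the solution $v'$ of
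\[
v'=s_a^2(\beta_a+D_av').
\]
On the other hand, $u_a=\beta_a+D_av_a$ and $J_{aa}=s_a^2+\Var\hat s$, so
\[
v_a=s_a^2(\beta_a+D_av_a)+\Var(\hat s)u_a+J_{ac}u_c .
\]
Subtracting gives $\mathcal R$, whose denominator is positive because $s_a^2D_a\le s_at_a<1$. A Lipschitz function that is not affine is not a polynomial, so in that case $\kappa_{*c}>0$. The lower bound then follows from $u_c\ge\beta_c$, $J_{ac}\ge s_c^2$ and Lemma~\ref{lem:fp}.
\end{proof}

\subsection{Vanishing regularization}

Let $w_0=\lim_{\lambda\downarrow0}w^*$ be the minimum-norm least squares solution at finite $d$. Write $\cE_b(\lambda)$ for \eqref{eq:E}.

\begin{theorem}\label{thm:ridgeless}
Assume (A1) and (A2), let $\sigma$ be non-affine, and fix $\epsilon>0$. Suppose that either \textup{(i)} $p\ge(1+\epsilon)N$, or \textup{(ii)} $p\le(1-\epsilon)N$ and $k$ is bounded. Then for every $\epsilon'>0$,
\[
\lim_{\lambda\downarrow0}\limsup_{d\to\infty}\PP\big(|\eg_b(w_0)-\cE_b(\lambda)|>\epsilon'\big)=0 .
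\]
In case \textup{(i)}, $w_0$ interpolates all $N$ observations with probability tending to one, and $\eg_b(w_0)-\cE_b(0)\to0$ in probability. Here $\cE_b(0)$ is given by \eqref{eq:fp}--\eqref{eq:E} at $\lambda=0$, where
\begin{equation}\label{eq:zero}
s_a=1-\frac Np,\qquad v_a=\sum_b\frac{\alpha_b}{s_b}\int\frac{\psi_b}{g_b}\dd\mu .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ridgeless}. For fixed $k$, it settles the conjecture of \cite[Section 2.1]{FLMS} on the limit $\lambda\downarrow0$ for the generalization errors at every ratio $p/n\neq k+1$. Since $\alpha_a/s_a=n/(p-N)$, formula \eqref{eq:zero} also exhibits the peak as $p$ decreases to $(k+1)n$.

\subsection{Sketch dimension proportional to $d$}

\begin{proposition}\label{prop:sharp}
Let $\sigma(x)=\phi(x)=x$ and $C_\eta=0$. Assume (A1), except that $k/d\to\delta\in(0,1)$, and let $r<\delta$. Then $\eg_a(w^*)\le1-\delta+o_{\PP}(1)$. In contrast, $\cE_a\ge1-r$ for all $k\ge0$ and $\lambda>0$. Hence the conclusions of Theorems~\ref{thm:main} and \ref{thm:nogain} both fail.
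\end{proposition}

\begin{proof}
Put $H=\sum_ix_ix_i^\top+\tau nVV^\top$ and $B=(\frac dp\Theta\Theta^\top)^{-1}$. Since $p/d\to\infty$, we have $\|B-I\|\to0$ in probability. Stationarity in \eqref{eq:obj} reads $\Theta^\top H(\theta_0-\Theta w^*)=\lambda pw^*$. Multiplying by $\Theta$ gives
\[
\theta_0-\Theta w^*=\Big(B+\frac H{\lambda d}\Big)^{-1}B\theta_0=\Big(I+\frac H{\lambda d}\Big)^{-1}\theta_0+o_{\PP}(1).
\]
The last matrix is a contraction independent of $\theta_0$, and $k$ of its eigenvalues are $O_{\PP}(1/n)$. Since $\eg_a(w^*)=\|\theta_0-\Theta w^*\|^2$, the first claim follows. The second follows from \eqref{eq:gcv} and $F_a=1$.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

When a sketch of dimension $o(d)$ is shared by $n\asymp d$ samples, its effect on function prediction is a larger ridge and an added variance. Proposition~\ref{prop:sharp} shows that a real gain is possible once the sketch spans a fixed fraction of the input space.

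Several questions remain. We treat only the squared loss, whereas the replica calculation of \cite{FLMS} also applies to other convex losses. We give no convergence rates. The ridgeless limit below the threshold is not covered when $k\to\infty$. We also make no claim for activations that violate (A2). If $\E\sigma(\omega)=0\neq\kappa_c$, the fluctuations of the norms $\|\theta_l\|$ give the vector of feature means a length of order one at proportional width, so the mean of the target may be learned only in part.

\appendix

\section{Notation, standard tools, and the scalar system}\label{app:tools}

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_4$ for the operator, Frobenius, trace and Schatten-$4$ norms. Constants $C$ do not depend on $d$. We freely use Gaussian concentration, the Efron--Stein inequality, and the Gaussian Poincar\'e inequality $\|f-\E f\|_{L^q}\le C_q\|\,\|\nabla f\|\,\|_{L^q}$; see \cite{BLM,Ve} for background.

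Call a random vector $Y$ \emph{tame} if $\|\langle x,Y\rangle\|_{L^q}\le C_q\|x\|$ for all $x$ and all $q<\infty$. Let $Y,Y'$ be tame, possibly dependent, and let $B$ be deterministic. The singular value decomposition of $B$ and the inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:tame}
\begin{gathered}
\|\,\|BY\|\,\|_{L^q}\le C_q\|B\|_F,\qquad \|Y^\top BY'\|_{L^q}\le C_q\|B\|_1,\\
\E|Y^\top BY'|\le\|B\|_1\|\E YY^\top\|^{1/2}\|\E Y'Y'^\top\|^{1/2}.
\end{gathered}
\end{equation}

Let $z\sim\cN(0,\rho)$, where $\rho$ has unit diagonal and $\|\rho\|\le L$. The Hadamard powers of $\rho$ satisfy $\|\rho^{\odot j}\|\le L$ for $j\ge1$. Expanding in Hermite polynomials therefore gives
\begin{equation}\label{eq:var}
\Var\sum_if_i(z_i)\le L\sum_i\Var f_i(z_i).
\end{equation}
Moreover, \cite[Theorem 1(i)]{CDP} states that $\E\prod_if_i(z_i)\le\prod_i(\E f_i(z_i)^L)^{1/L}$ for nonnegative measurable $f_i$. Applied to exponentials, this gives the following fact.
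\begin{itemize}
\item[(SG)] If the $f_i(z_i)$ are centered and subgaussian with variance proxies $\varsigma_i^2$, then their sum is subgaussian with variance proxy $L\sum_i\varsigma_i^2$.
\end{itemize}

For $h\ge0$ let $\mathfrak m(h)=\int(1+hx)^{-1}\dd\mu$ and $\tilde{\mathfrak m}=1-r+r\mathfrak m$. The Marchenko--Pastur equation \cite{BS} reads
\begin{equation}\label{eq:MP}
\mathfrak m=(1+h\tilde{\mathfrak m})^{-1},\qquad \tilde{\mathfrak m}=(1+rh\mathfrak m)^{-1}.
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $\Sigma_\zeta\succeq0$ be a matrix polynomial in $\zeta\sim\cN(0,I_k)$, and let $\Lambda\succeq0$ satisfy $\Lambda+\E\Sigma_\zeta\succ0$. For a function $s(\zeta)\in(0,1]$ whose logarithm has polynomial growth, put
\[
\mathcal T_s(\zeta)=\tr\big[\Sigma_\zeta(\Lambda+\E[s\Sigma_\zeta])^{-1}\big].
\]
Then any two such functions satisfy
\[
\E(s-s')^2\le\E\Big[\big(s(1+\mathcal T_s)-s'(1+\mathcal T_{s'})\big)\log(s/s')\Big].
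\]
The same holds for nonnegative multiples, sums and integrals of such maps $\mathcal T$.
\end{lemma}

\begin{proof}
Let $f=\log(s/s')$. Since $(s-s')^2\le(s-s')f$, it suffices to show $\E[(s\mathcal T_s-s'\mathcal T_{s'})f]\ge0$. For $x\in[0,1]$ put $s_x=s'e^{xf}$, $B_x=(\Lambda+\E[s_x\Sigma_\zeta])^{-1}$ and $\Psi(x)=-\log\det B_x$. The quantity in question is $\Psi'(1)-\Psi'(0)$. With an independent copy $\zeta'$,
\[
\Psi''=\E[s_xf^2\tr(B_x\Sigma_\zeta)]-\E\big[(s_xf)(\zeta)\,(s_xf)(\zeta')\tr(B_x\Sigma_\zeta B_x\Sigma_{\zeta'})\big].
\]
The last trace is nonnegative. Using $2f(\zeta)f(\zeta')\le f(\zeta)^2+f(\zeta')^2$ and $B_x\E[s_x\Sigma_\zeta]B_x\preceq B_x$, we obtain $\Psi''\ge0$.
\end{proof}

\begin{lemma}\label{lem:fp}
System \eqref{eq:fp} has a unique positive solution. Under (A1) it satisfies $1/C\le s_b\le1$ and $t_b\le C$. Moreover,
\begin{equation}\label{eq:id}
s_a+s_at_a+s_ct_c=1,\qquad s_b-(Jt)_b=J_{ab}\ge s_b^2,\qquad t_b-s_bD_b=\alpha_b\lambda_b\langle g_b\rangle_b .
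\end{equation}
The spectral radius of $DJ$ is at most $1-\min_bs_b$. Hence $(I-DJ)^{-1}$ has bounded nonnegative entries.
\end{lemma}

\begin{proof}
Brouwer's theorem on $[0,1]^2$ gives existence. Lemma~\ref{lem:stab}, with the scalars $\Sigma_\zeta=\varrho_bg_b(x)$ and $\Lambda=\lambda_b$ integrated against $\alpha_b\mu$, shows that $\hat s$ is unique. We have $t_b\le\alpha_b\lambda_b^{-1}\int g_b\dd\mu\le C$. Since $\E\varrho_b=1$ and $\E\varrho_b\varrho_c\le3$, Jensen's inequality gives $s_b\ge(1+t_a+3t_c)^{-1}$ and $J_{ab}\ge s_b^2$.

The first two identities follow from $\hat s(1+t_a+t_c\varrho_c)=1$, and the third from the definitions. They imply $(DJt)_b\le(1-s_b)t_b$. Row $b$ of the nonnegative matrix $DJ$ vanishes if $t_b=0$, so the bound on its spectral radius follows.
\end{proof}

\section{The feature vector of a single neuron}\label{app:neuron}

\subsection{Conditioning on the inputs}

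We add $n$ independent test samples and put $X=[x_1,\dots,x_{2n}]=[X_1,X_2]$, where $X_1$ holds the training inputs. Observations are vectors in $\R^{k+1}\otimes\R^{2n}$. Let $\Pi_a$ project $\R^{k+1}$ onto its first coordinate, and let $\Pi_c=I-\Pi_a$. Then $P_b=\Pi_b\otimes I$ has rank $2n_b$. Let $T$ project onto the training coordinates. The feature vector of $\theta\sim\cN(0,I_d/d)$ is
\[
\chi(\theta)=\big(\sigma(X^\top\theta),\ V^\top\theta\otimes\sigma'(X^\top\theta)\big).
\]
The label vector is $y=\chi_\phi(\theta_0)+\eta$, where the subscript $\phi$ means that $\phi$ replaces $\sigma$.

Write $V=\sqrt d\,OG$ with $O^\top O=I_k$ and $G=(V^\top V/d)^{1/2}$. Put
\[
\zeta=\sqrt d\,O^\top\theta,\quad \pi_i=\frac{O^\top x_i}{\sqrt d},\quad x_i^\perp=(I-OO^\top)x_i,\quad \ell_i=\frac{\|x_i^\perp\|}{\sqrt d},\quad z_i=\frac{\theta^\top x_i^\perp}{\ell_i}.
\]
Given $(X,V)$, the vectors $\zeta\sim\cN(0,I_k)$ and $z\sim\cN(0,\rho)$ are independent, $\rho$ has unit diagonal, and
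\[
V^\top\theta=G\zeta,\qquad \theta^\top x_i=\ell_iz_i+\pi_i^\top\zeta .
\]
Standard Gaussian tail bounds show that the following event $\Omega$ fails with probability at most $C\exp(-d^{1/10})$:
\begin{gather*}
\|X\|\le C\sqrt d,\qquad \sum_i\big(\|x_i\|/\sqrt d-1\big)^2\le C,\qquad \max_{i\ne j}|\rho_{ij}|\le d^{-2/5},\\
\|G-I\|+\max_i\big(\|\pi_i\|+|\ell_i-1|\big)\le C\big(\sqrt{k/d}+d^{-1/4}\big).
\end{gather*}
On $\Omega$ we have $\|\rho\|\le C$. \emph{Until Subsection~\ref{sec:uncond}, we condition on a typical sequence $(X,V)$}: it lies in $\Omega$ for large $d$, and it satisfies the almost sure spectral limits that we invoke.

\subsection{Decomposition}

Let $h_b=\sigma_b-\E\sigma_b(\omega)$, so $h_a$ is Lipschitz and $h_c$ is bounded. Define
\[
\xi=(h_a(z),\ \zeta\otimes h_c(z)),\qquad
\Sigma_\zeta=\E[\xi\xi^\top\mid\zeta]=\begin{pmatrix}\Gamma_{aa}&\zeta^\top\otimes\Gamma_{ac}\\ \zeta\otimes\Gamma_{ca}&\zeta\zeta^\top\otimes\Gamma_{cc}\end{pmatrix},
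\]
where $\Gamma_{be}=\E h_b(z)h_e(z)^\top$. These matrices are bounded by \eqref{eq:var}. With $\Gamma_b=\Pi_b\otimes\Gamma_{bb}$, every radial function $f$ of polynomial growth satisfies
\begin{equation}\label{eq:radial}
\E[f(\zeta)\Sigma_\zeta]=\sum_e\E[f\varrho_e]\,\Gamma_e,\qquad\text{and also}\qquad \E\|\Sigma_\zeta P_b\|^2\le C(k+1)k_b=o(n_b).
\end{equation}
In the Hermite expansion of $\Gamma_{bb}$, the linear term is $\kappa_b^2\rho$. The higher terms sum to $\kappa_{*b}^2$ on the diagonal and to $O(d^{-4/5})$ off it. Also, $\rho-X^\top X/d$ is a bounded matrix of rank at most $k$ plus a matrix of norm $o(1)$. Therefore
\begin{equation}\label{eq:kernel}
\|\Gamma_{bb}-g_b(X^\top X/d)\|_F=o(\sqrt n).
\end{equation}

Put $\bar\zeta=(1,V^\top\theta)$ and $U=\diag(\E\sigma(\omega),\E\sigma'(\omega)I_k)\otimes\mathbf 1_{2n}\in\R^{2N\times(k+1)}$. Define $\bar\chi=\E[\chi-U\bar\zeta]$ and the \emph{centered feature vector} $\chi^\circ$ by
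\begin{equation}\label{eq:split}
\chi=U\bar\zeta+\bar\chi+\chi^\circ .
\end{equation}
The next two lemmas use only that $\sigma$ is Lipschitz, so they also apply to $\phi$.

\begin{lemma}\label{lem:dec}
We have $\|P_a\bar\chi\|\le C$ and $\|\bar\chi\|^2\le C(k+1)$. Write $\chi^\circ=\xi+\nu+\delta$ with $\nu=\E[\chi^\circ\mid\zeta]$. Then $\xi,\nu,\delta$ are tame, and
\[
\E\|P_b\nu\|^2\le C(k+1)k_b=o(n_b),\qquad \|\E\delta\delta^\top\|=o(1).
\]
\end{lemma}

\begin{proof}
Let $H_b(\zeta)=\E[h_b(X^\top\theta)\mid\zeta]\in\R^{2n}$. The function $x\mapsto\E h_b(\ell_i\omega+x)$ has a bounded derivative; for $b=c$ this comes from Gaussian smoothing of a bounded function. Since $\|[\pi_1,\dots,\pi_{2n}]\|\le C$, the map $H_b$ is $C$-Lipschitz. The $i$th entry of $\E H_b$ is $\E h_b(\|x_i\|\omega/\sqrt d)=O(|\,\|x_i\|/\sqrt d-1|)$, so $\|\E H_b\|\le C$. Thus $H_b$ is tame. Its Jacobian has rank at most $k$, so the Poincar\'e inequality and concentration give $\E\|H_b\|^4\le C(k+1)^2$.

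Now $\bar\chi+\nu=(H_a,G\zeta\otimes H_c)$, which gives the bound on $\E\|P_b\nu\|^2$. The matrix $\E\zeta H_c^\top$ is bounded and has rank at most $k$, which gives the bounds on $\bar\chi$. A linear form in $G\zeta\otimes H_c$ can be written $\zeta^\top GBH_c$ with $B\in\R^{k\times2n}$. Its gradient has norm at most $C\|BH_c\|+C\|B^\top G\zeta\|$. By \eqref{eq:tame} and the Poincar\'e inequality, $\nu$ is tame.

Consider a linear form in $\xi+\delta=\chi-\E[\chi\mid\zeta]$ with coefficients $(x,B)\in\R^{2n}\times\R^{k\times2n}$. Given $\zeta$, it is a sum of centered functions of the individual $z_i$. By (SG) it is subgaussian with proxy $C(\|x\|^2+\|B^\top G\zeta\|^2)$. So $\xi+\delta$ is tame, and the same argument applies to $\xi$.

Finally, replacing $G$ by $I$ changes this form by $o(\|B\|_F)$ in $L^2$. After that replacement, \eqref{eq:var} bounds the conditional variance of the corresponding form in $\delta$ by
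\[
C\sum_i\big(x_i^2+(B^\top\zeta)_i^2\big)\,\iota_i(\zeta),\qquad \iota_i(\zeta)=\sum_b\E_\omega\big(h_b(\ell_i\omega+\pi_i^\top\zeta)-h_b(\omega)\big)^2,
\]
where $x_i$ here denotes an entry of $x$. The map $(\ell,t)\mapsto h_b(\ell\omega+t)\in L^2$ is continuous at $(1,0)$, and $\iota_i\le C(1+(\pi_i^\top\zeta)^2)$. Hence $\max_i\|\iota_i\|_{L^2}\to0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Quadratic forms}

\begin{lemma}\label{lem:quad}
Uniformly over deterministic matrices with $B=P_bB$,
\[
\big\|\chi^{\circ\top}B\chi^\circ-\tr(B\Sigma_\zeta)\big\|_{L^2}\le o(\sqrt{n_b})\,\|B\|_F .
\]
\end{lemma}

\begin{proof}
Normalize $\|B\|_F=1$, so that $\|B\|_1\le\sqrt{2n_b}$. By \eqref{eq:tame}, the expression is $O(\sqrt{n_b})$ in $L^4$. By interpolation it suffices to prove the bound in $L^1$.

Expand $\chi^\circ=\xi+\nu+\delta$ on both sides. Terms containing $\delta$ are $o(\|B\|_1)$ by \eqref{eq:tame}. For any tame $Y$,
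\[
\E|\nu^\top BY|\le(\E\|P_b\nu\|^2)^{1/2}(\E\|BY\|^2)^{1/2}=o(\sqrt{n_b}).
\]
Since $\nu$ is a function of $\zeta$,
\[
\E(\xi^\top B\nu)^2\le\E\big[\|\Sigma_\zeta\|\|B\nu\|^2\big]\le C(k+1)=o(n).
\]
It remains to treat $\xi^\top B\xi$. Given $\epsilon>0$, choose a bounded, Lipschitz, centered function within $\epsilon$ of $h_c$ in Gaussian $L^2$, and use it in place of $h_c$ to define $\tilde\xi$. By \eqref{eq:var}, $\|\E(\xi-\tilde\xi)(\xi-\tilde\xi)^\top\|\le C\epsilon^2$. So this replacement changes the form and its conditional mean by at most $C\epsilon\sqrt{n_b}$ in $L^1$. Given $\zeta$, the vector $\tilde\xi$ is a $C_\epsilon(1+\|\zeta\|)$-Lipschitz function of a standard Gaussian vector. The Poincar\'e inequality yields
\[
\E\Var(\tilde\xi^\top B\tilde\xi\mid\zeta)\le C_\epsilon\,\E\big[(1+\|\zeta\|^2)\|(B+B^\top)\tilde\xi\|^2\big]\le C_\epsilon(k+1)=o(n).
\]
Let $d\to\infty$ and then $\epsilon\to0$.
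\end{proof}

\subsection{The labels}

If $\sigma$ is odd, we first make a reduction. Split $\phi=\phi_++\phi_-$ into its even and odd parts, and represent the inputs as $\epsilon_ix_i$ with independent uniform signs $\epsilon_i$. Since $f_w$ is odd and $\nabla f_w$ is even, every squared residual equals the one obtained from inputs $x_i$, teacher $\phi_-$, and noise
\[
\big(\epsilon_i\phi_+(\theta_0^\top x_i)+\epsilon_i\eta_{i,0},\ \ \epsilon_i\varpi\phi_+'(\theta_0^\top x_i)+\eta_{i,1:k}\big).
\]
We use this teacher and this noise to define $y=\chi_\phi(\theta_0)+\eta$, and we keep the original $\psi_a$. We replace $\psi_c$ by the constant $F_c+S_c=\int\psi_c\dd\mu$. This changes none of the formulas, because $g_c$ is constant for odd $\sigma$.

In all cases, (A2) now ensures that each column of $U_\phi$ is a bounded multiple of the same column of $U$. Put $y^\circ=\chi_\phi^\circ(\theta_0)+\eta$.

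\begin{lemma}\label{lem:labels}
The vector $y^\circ$ is tame. For deterministic $B\in\R^{2n\times2n}$ with $\|B\|\le1$,
\[
\E\big|y^{\circ\top}(\Pi_e\otimes B)y^\circ-k_e\tr\big(B\,\psi_e(X^\top X/d)\big)\big|=o(n_e).
\]
\end{lemma}

\begin{proof}
Given $\theta_0$, the vectors $\eta_i$ are independent and centered. Each is tame, so $\eta$ is tame by the Marcinkiewicz--Zygmund and Minkowski inequalities. The term quadratic in $\chi_\phi^\circ$ is evaluated by Lemma~\ref{lem:quad} and \eqref{eq:kernel}, using $\|G-I\|\to0$.

By conditional independence, the cross terms and the fluctuation of $\eta^\top(\Pi_e\otimes B)\eta$ about its conditional mean have second moments at most $Cnk_e^2=o(n_e^2)$. That conditional mean is $\sum_iB_{ii}\E[\|\Pi_e\eta_i\|^2\mid\theta_0]$. It supplies the contribution of $C_\eta$ to $S_e$. In the odd case, \eqref{eq:var} shows that it also supplies $\E\phi_+(\omega)^2$ to $S_a$ and $k^{-1}\|\varpi\|^2\E\phi_+'(\omega)^2$ to $S_c$. These are the parts missing from $\phi_-$.
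\end{proof}

\section{Deterministic equivalents for centered features}\label{app:res}

Let $Z=p^{-1/2}[\chi(\theta_1),\dots,\chi(\theta_p)]$ and define
\[
K=ZZ^\top,\qquad W=\sum_b\lambda_b^{-1}P_bT,\qquad Q=(I+KW)^{-1},\qquad R=WQ .
\]
Then $R=W^{1/2}(I+W^{1/2}KW^{1/2})^{-1}W^{1/2}$ is symmetric, and
\[
Q=I-KR,\qquad 0\preceq R\preceq W,\qquad RKR\preceq R .
\]
In particular, $\|R\|+\|Z^\top R\|\le C$. The minimizer of \eqref{eq:obj} satisfies $\sqrt p\,w^*=Z^\top Ry$. Its residual on all $2n$ samples is $Qy$, and the minimum value is $\lambda y^\top Ry$.

A superscript $\circ$ denotes the same objects built from $\chi^\circ$. \emph{In the rest of this appendix all features are centered and we omit the superscript.}

\subsection{Removing one neuron}

The columns of $Z$ are independent and tame, so
\begin{equation}\label{eq:S4}
\E\|P_bZ\|_4^4=\E\|P_bKP_b\|_F^2\le\|P_b\E[\chi\chi^\top]P_b\|_F^2+p^{-1}\E\|P_b\chi\|^4\le Cn_b .
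\end{equation}
Since $Q=I-Z(Z^\top R)$, it follows that
\begin{equation}\label{eq:apriori}
\E\|P_bQ\|_4^4\le Cn_b,\qquad \E\|P_bQ\|_F^4\le Cn_b^2 .
\end{equation}
Write $\chi=\chi(\theta_1)$, with associated variable $\zeta$. Let $Q_-,R_-$ be defined with the first column of $Z$ removed. They are independent of $\theta_1$ and obey the same bounds. With $s=(1+\chi^\top R_-\chi/p)^{-1}$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R\chi=sR_-\chi,\qquad \Delta:=Q-Q_-=-\frac sp\,Q_-\chi\chi^\top R_- .
\end{equation}
As $s\|R_-\chi\|^2/p\le C$, we have $\|P_b\Delta\|_1\le C\|P_bQ_-\chi\|/\sqrt p$. Hence
\begin{equation}\label{eq:Delta}
\E\|P_b\Delta\|_1^4\le Cn_b^2/p^2 .
\end{equation}
The Efron--Stein inequality now gives, for deterministic $B$ and for both $Q'=Q$ and $Q'=Q_-$,
\begin{equation}\label{eq:ES}
\E\big(\tr P_b(Q'-\E Q)B\big)^2\le Cn_b\|B\|^2 .
\end{equation}

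Let $H=P_bHP_b$ be deterministic and bounded. Apply Lemma~\ref{lem:quad} to $HQ_-$. Then apply \eqref{eq:ES}, given $\zeta$, to $B=\Sigma_\zeta H$. Using \eqref{eq:radial}, we obtain
\begin{equation}\label{eq:form}
\big\|\chi^\top HQ_-\chi-\tr(H\,\E[Q]\,\Sigma_\zeta)\big\|_{L^2}=o(n_b).
\end{equation}

\subsection{One resolvent}

Define $\hat K=\E[\hat s\Sigma_\zeta]=s_a\Gamma_a+s_c\Gamma_c$, $\hat Q=(I+\hat KW)^{-1}$ and $\hat R=W\hat Q$. These matrices are bounded and commute with $P_b$. By \eqref{eq:kernel} and the Marchenko--Pastur theorem,
\begin{equation}\label{eq:traces}
p^{-1}\tr(\Gamma_b\hat R)=t_b+o(1),\qquad p^{-1}\tr(\Gamma_b\hat R\Gamma_b\hat R)=D_b+o(1).
\end{equation}

\begin{proposition}\label{prop:one}
We have $\|s-\hat s(\zeta)\|_{L^2}\to0$ and $\|P_b(\E Q-\hat Q)\|_F=o(\sqrt{n_b})$.
\end{proposition}

\begin{proof}
Let $s^\dagger(\zeta)\in(0,1]$ be any function with $\|s-s^\dagger\|_{L^2}\to0$. Put $K^\dagger=\E[s^\dagger\Sigma_\zeta]$, and define the bounded matrices $Q^\dagger,R^\dagger$ from $K^\dagger$. For random $B=P_bB$ independent of $\theta_1$, Lemma~\ref{lem:quad} and \eqref{eq:tame} give
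\begin{equation}\label{eq:swap}
\big|\E[s\chi^\top B\chi]-\E\tr(BK^\dagger)\big|\le o(\sqrt{n_b})\,(\E\|B\|_F^2)^{1/2}.
\end{equation}
For deterministic $H=P_bH$, exchangeability and \eqref{eq:SM} give $\E\tr(H^\top KR)=\E[s\chi^\top HR_-\chi]$. Apply \eqref{eq:swap} and $\|R-R_-\|_1\le C$, and take the supremum over $\|H\|_F\le1$. This shows $\|P_b(\E[KR]-K^\dagger\E R)\|_F=o(\sqrt{n_b})$. Since $\E Q=I-\E[KR]$ and $\E R=W\E Q$, we conclude that
\begin{equation}\label{eq:approx}
\E Q=Q^\dagger(I+E),\qquad\text{with }\|P_bE\|_F=o(\sqrt{n_b})\text{ for both }b.
\end{equation}

Let $L(\zeta)=p^{-1}\tr(\Sigma_\zeta\E R)\ge0$. By \eqref{eq:form} with $H=WP_b$, the choice $s^\dagger=1/(1+L)$ is admissible. For this choice, \eqref{eq:approx} gives $\|\E R-R^\dagger\|_1=o(N)$. By \eqref{eq:tame},
\[
s^\dagger\big(1+p^{-1}\tr(\Sigma_\zeta R^\dagger)\big)\to1\quad\text{in }L^2 .
\]
The same holds for $(\hat s,\hat R)$, by \eqref{eq:traces} and the identity $\tr(\Sigma_\zeta\hat R)=\sum_b\varrho_b\tr(\Gamma_b\hat R)$. Furthermore, $|\log(s^\dagger/\hat s)|\le L+t_a+t_c\varrho_c$ is bounded in $L^2$. Lemma~\ref{lem:stab}, applied to $W^{1/2}\Sigma_\zeta W^{1/2}$ with $\Lambda=I$ and the multiple $1/p$, yields $\|s^\dagger-\hat s\|_{L^2}\to0$.

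Thus $\hat s$ is itself an admissible choice of $s^\dagger$. Since $\hat Q$ commutes with $P_b$, \eqref{eq:approx} gives $P_b(\E Q-\hat Q)=\hat QP_bE$, as required.
\end{proof}

\subsection{Two resolvents}

Fix $A=\Pi_b\otimes A'$ with $A'$ deterministic, symmetric and bounded. Put $M=Q^\top AQ$ and
\[
\hat M=\hat Q^\top A\hat Q+\frac{\gamma_A}{p}\sum_e\big[J(I-DJ)^{-1}\big]_{be}\,\hat R\Gamma_e\hat R,\qquad \gamma_A=\tr(\hat Q^\top A\hat Q\Gamma_b)=O(n_b).
\]

\begin{proposition}\label{prop:two}
We have $\|\E M-\hat M\|_1=o(n_b)$. If $Y$ is tame and independent of the neurons, then $\E|Y^\top(M-\hat M)Y|=o(n_b)$ and $\E|Y^\top(R-\hat R)Y|=o(N)$.
\end{proposition}

\begin{proof}
Let $H$ be deterministic and symmetric with $\|H\|\le1$. All errors below are uniform in $H$. The identity $Q-\hat Q=\hat Q(\hat K-K)R$ gives
\begin{equation}\label{eq:two1}
\tr(MH)=\tr(A\hat QHQ^\top)+\tr\big(B(\hat K-K)\big),\qquad B=\hat Q^\top AQHR=P_bB .
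\end{equation}
By Proposition~\ref{prop:one}, the first term has mean $\tr(\hat Q^\top A\hat QH)+o(n_b)$.

Put $B_-=\hat Q^\top AQ_-HR_-$. By exchangeability and \eqref{eq:SM},
\begin{gather*}
\E\tr(BK)=\E[s\chi^\top B_-\chi]-\E[s^2f_1f_2],\\
f_1=\chi^\top\hat Q^\top AQ_-\chi,\qquad f_2=p^{-1}\chi^\top R_-HR_-\chi .
\end{gather*}
We have $\E\|B_-\|_F^2\le Cn_b$ and $\E\|B-B_-\|_1\le C\sqrt{n_b}$ by \eqref{eq:apriori} and \eqref{eq:Delta}. So \eqref{eq:swap} shows that $\E[s\chi^\top B_-\chi]=\E\tr(B\hat K)+o(n_b)$. The second term of \eqref{eq:two1} therefore has mean $\E[s^2f_1f_2]+o(n_b)$.

By \eqref{eq:form}, Proposition~\ref{prop:one} and \eqref{eq:tame}, $f_1$ is within $o(n_b)$ in $L^2$ of
\[
\tr(\hat Q^\top A\hat Q\Sigma_\zeta)=\varrho_b\gamma_A .
\]
By Lemma~\ref{lem:quad}, applied to both row blocks, $f_2$ is within $o(1)$ in $L^2$ of $p^{-1}\tr(R_-HR_-\Sigma_\zeta)$. Also, $f_2$ and $\varrho_b$ are bounded in $L^4$, and $s-\hat s\to0$ in $L^2$. Averaging over $\zeta$ with \eqref{eq:radial} gives
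\begin{equation}\label{eq:two2}
\E\tr(MH)=\tr(\hat Q^\top A\hat QH)+\gamma_A(J\tilde u)_b+o(n_b),\qquad \tilde u_e=p^{-1}\E\tr(R\Gamma_eRH).
\end{equation}

To determine $\tilde u$, apply \eqref{eq:two2} to $A=W\Gamma_eW$, for which $M=R\Gamma_eR$. By \eqref{eq:traces},
\[
\tilde u_e=p^{-1}\tr(\hat R\Gamma_e\hat RH)+D_e(J\tilde u)_e+o(1).
\]
Solve this system using Lemma~\ref{lem:fp} and substitute into \eqref{eq:two2}. The result is $\tr((\E M-\hat M)H)=o(n_b)$. The first claim follows by duality.

For the second, let $M_-=Q_-^\top AQ_-$. By \eqref{eq:SM},
\[
\|M-M_-\|_1\le C\|M_-\chi\|/\sqrt p+C\|P_b\Delta\|_1^2 .
\]
Since $\|M_-\|_F\le C\|P_bQ_-\|_4^2$, the bounds \eqref{eq:apriori} and \eqref{eq:Delta} give $\E\|M-M_-\|_1^2\le Cn_b/p$. The Efron--Stein inequality, applied given $Y$, and \eqref{eq:tame} yield $\E(Y^\top(M-\E M)Y)^2\le Cn_b$. Moreover, $\E|Y^\top(\E M-\hat M)Y|\le C\|\E M-\hat M\|_1$. The argument for $R$ is the same, using \eqref{eq:Delta} and $\|\E R-\hat R\|_1=o(N)$.
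\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Restoring the means}

We now restore the superscript $\circ$. Put $\Lambda_b=1+\|P_bZ^\circ\|+\|P_b\bar\chi\|$. The vectors $P_a\chi^\circ(\theta_l)$ are independent, centered, $C$-Lipschitz images of standard Gaussian vectors. As $p\ge c_0n$, the usual net argument gives $\E\Lambda_a^4\le C$. Also $\E\Lambda_c^4\le CN$, by \eqref{eq:S4} and Lemma~\ref{lem:dec}. In both cases,
\begin{equation}\label{eq:Lambda}
(k+1)(\E\Lambda_b^4)^{1/2}=o(n_b).
\end{equation}

Let $B\in\R^{p\times(k+1)}$ have rows $p^{-1/2}\bar\zeta(\theta_l)^\top$. By \eqref{eq:split}, $\|P_b(Z-UB^\top)\|\le\Lambda_b$. A vector in the range of $P_bU$ has the same norm on the training and test coordinates. Consequently, every matrix $L$ with $p$ rows satisfies
\begin{equation}\label{eq:transfer}
\|P_bZL\|\le C\big(\Lambda_b\|L\|+\|TZL\|\big).
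\end{equation}

\begin{lemma}\label{lem:means}
Let $H$ be a function of $(X,V,\Theta)$ with $\|P_bH\|+\|P_bHZ\|\le C\Lambda_b$. Then $\E\|P_bH(y-y^\circ)\|^2=o(n_b)$.
\end{lemma}

\begin{proof}
We have $y-y^\circ=U_\phi(1,\varpi)+\bar\chi_\phi$. Averaging over $\theta_0$ bounds the squared norm by
\[
C\|P_bHU\|_F^2+C(k+1)\Lambda_b^2 .
\]
Write
\[
ZB=\frac1p\sum_l\chi(\theta_l)\bar\zeta(\theta_l)^\top=U\diag(1,G^2)+E .
\]
The mean of $E$ is $\E[(\bar\chi+\chi^\circ)\bar\zeta^\top]$, whose squared Frobenius norm is at most $C(k+1)$ by Lemma~\ref{lem:dec}. The centered part of $E$ is an average of independent terms, so
\[
\E\|E-\E E\|_F^4\le Cp^{-2}\,\E\big[\|\chi\|^4\|\bar\zeta\|^4\big]\le C(k+1)^2 .
\]
Likewise $\E\|B\|_F^4\le C(k+1)^2$. Finally, $\|P_bHU\|_F\le C\Lambda_b(\|B\|_F+\|E\|_F)$. The Cauchy--Schwarz inequality and \eqref{eq:Lambda} finish the proof.
\end{proof}

The lemma applies to $H=Q$. Indeed, $Q=I-ZL_1$ and $QZ=ZL_2$, where $L_1=Z^\top R$ and $L_2=(I+Z^\top WZ)^{-1}$. The singular value decomposition of $W^{1/2}Z$ shows that $\|L_j\|+\|TZL_j\|\le C$, so \eqref{eq:transfer} applies.

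Next, $Z-Z^\circ$ has rank at most $k+1$, so $Q-Q^\circ$ has rank at most $2(k+1)$. Both $\|P_bQ\|$ and $\|P_bQ^\circ\|$ are at most $C\Lambda_b$. Hence $\|P_b(Q-Q^\circ)\|_F^2\le C(k+1)\Lambda_b^2$. Since $y^\circ$ is tame, we obtain
\begin{equation}\label{eq:center}
\E\|P_bQ(y-y^\circ)\|^2+\E\|P_b(Qy-Q^\circ y^\circ)\|^2=o(n_b).
\end{equation}

\subsection{Evaluating the traces}

Take $A=P_bT$ or $A=P_b(I-T)$. Then $n_b^{-1}\|AQy\|^2$ is the training error or the empirical test error of block $b$. By \eqref{eq:center} and Proposition~\ref{prop:two}, $\|AQy\|^2$ is within $o(n_b)$ in $L^1$ of $y^{\circ\top}\hat My^\circ$.

The matrix $\hat M$ has the form $\sum_e\Pi_e\otimes M_e$ with $\|M_e\|\le Cn_b/n_e$. Put $\Psi=\sum_e\Pi_e\otimes\psi_e(X^\top X/d)$. Lemma~\ref{lem:labels} lets us replace $y^{\circ\top}\hat My^\circ$ by $\tr(\hat M\Psi)$. Moreover, $p^{-1}\tr(\hat R\Gamma_e\hat R\Psi)-\beta_e\to0$ in $L^1$. Therefore
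\begin{equation}\label{eq:krr}
\|AQy\|^2=\tr\big(A\hat Q(\Psi+v_b\Gamma_b)\hat Q^\top\big)+o_{L^1}(n_b).
\end{equation}
By \eqref{eq:kernel}, we may replace $\Gamma_{bb}$ by $g_b(X^\top X/d)$ everywhere on the right. For $A=P_bT$ we have $A\hat Q=\lambda_bP_b\hat R$. The trace divided by $n_b$ is then $\lambda_b^2\langle\psi_b+v_bg_b\rangle_b+o(1)$, as claimed.

For $A=P_b(I-T)$, write $(\psi_b+v_bg_b)(x)=Fx+S$ and $h=s_b\kappa_b^2/(\lambda_b+s_b\kappa_{*b}^2)$. On each of the $k_b$ copies of $\R^{2n}$, the matrix $A\hat Q$ maps a vector $(y_1,y_2)$ to
\[
y_2-\frac hdX_2^\top X_1\Big(I+\frac hdX_1^\top X_1\Big)^{-1}y_1 .
\]
Compute the trace by taking $(y_1,y_2)=\sqrt F\,X^\top\theta+\sqrt S\,\epsilon$, with independent $\theta\sim\cN(0,I_d/d)$ and $\epsilon\sim\cN(0,I_{2n})$. Since $X_2$ is independent of $X_1$, the trace divided by $n_b$ is almost surely within $o(1)(F+S)$ of
\begin{equation}\label{eq:gcv}
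F\Big(1-r+r\int\frac{\dd\mu}{(1+hx)^2}\Big)+S\Big(1+r\int\frac{h^2x\dd\mu}{(1+hx)^2}\Big)=\frac1{\mathfrak m(h)^2}\int\frac{Fx+S}{(1+hx)^2}\dd\mu=\cE_b .
\end{equation}
To check the first equality, note that the two brackets are $(h\tilde{\mathfrak m})'$ and $1-h^2\tilde{\mathfrak m}'$. By \eqref{eq:MP} these equal $-\mathfrak m'/\mathfrak m^2$ and $(h\mathfrak m)'/\mathfrak m^2$.

For the norm of the weights, the minimum value of \eqref{eq:obj} gives
\[
\|w^*\|^2=p^{-1}y^\top Ry-\sum_b\alpha_b\lambda_b^{-1}\et_b(w^*).
\]
By \eqref{eq:center},
\[
y^\top Ry-y^{\circ\top}R^\circ y^\circ=y^\top R(y-y^\circ)+y^{\circ\top}(Ry-R^\circ y^\circ)=o_{L^1}(N).
\]
Proposition~\ref{prop:two} and Lemma~\ref{lem:labels} then show that $p^{-1}y^\top Ry$ is within $o_{L^1}(1)$ of
\begin{equation}\label{eq:value}
\mathcal U=\sum_b\alpha_b\int\frac{\psi_b\dd\mu}{\lambda_b+s_bg_b}.
\end{equation}
Using \eqref{eq:id}, $u=\beta+Dv$ and $v=Ju$, we find that $\|w^*\|^2$ is within $o_{L^1}(1)$ of
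\begin{equation}\label{eq:norm}
\sum_b\big[s_b\beta_b-v_b(t_b-s_bD_b)\big]=\sum_b\big(s_b-(Jt)_b\big)u_b=v_a .
\end{equation}

\subsection{Removing the conditioning}\label{sec:uncond}

The bounds \eqref{eq:apriori} and \eqref{eq:center} are uniform on $\Omega$. So the conditional expectations of the empirical errors and of $\|w^*\|^2$ are bounded there, and dominated convergence applies. Off $\Omega$, use $\|Qy\|\le C(1+\|Z\|_F)\|y\|$ and $\|w^*\|\le C\|y\|$. All moments of these bounds are polynomial in $d$, uniformly in $p$, so $\Omega^c$ contributes $o(1)$.

We have proved unconditional $L^1$ convergence, with the empirical test error in place of $\eg_b(w^*)$. The latter is the average of the former over the test samples, and $\cE_b$ does not depend on those samples. Jensen's inequality completes the proof. \qed

\section{The ridgeless limit}\label{app:ridgeless}

Let $\Phi\in\R^{N\times p}$ consist of the training rows of $Z$. We first show that a square submatrix of $\Phi$ has few small singular values. We then use the remaining rows or columns to lift them.

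Since $\sigma$ is not a polynomial, both $\sigma$ and $\sigma'$ have a nonzero Hermite coefficient of some degree $j\ge3$. For such $j$, Gershgorin's theorem gives $\|\rho^{\odot j}-I\|\le2nd^{-6/5}\to0$. Hence $\Gamma_{bb}\succeq I/C$. By Lemma~\ref{lem:dec},
\begin{equation}\label{eq:lower}
\E\chi\chi^\top\succeq\E(\xi+\delta)(\xi+\delta)^\top\succeq I/C .
\end{equation}
We also use the bound $\PP(\varrho_c\le x)\le C\sqrt x$, which is uniform in $k$. It gives $s_c\ge x(s_a-C\sqrt x)$ for all $x>0$, and therefore
\begin{equation}\label{eq:sc}
s_c\ge s_a^3/C
\end{equation}
with an absolute constant.

\begin{lemma}\label{lem:square}
Suppose $p/N\to1$. For each $\vartheta>0$ there is $\lambda>0$ such that, with probability tending to one, at least $(1-\vartheta)N$ singular values of $\Phi$ exceed $\sqrt\lambda$.
\end{lemma}

\begin{proof}
Take $\tau=1$. By \eqref{eq:id}, $\sum_b\alpha_b\lambda m_b=N/p-1+s_a=s_a+o(1)$. Since $m_b\le1/(s_b\kappa_{*b}^2)$, the bound \eqref{eq:sc} yields $s_a\le C\lambda^{1/4}+o(1)$, with $C$ independent of $\lambda$. By Proposition~\ref{prop:one} and \eqref{eq:ES},
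\[
\lambda N^{-1}\tr R^\circ=s_a+o_{\PP}(1).
\]
At most $2\lambda\tr R^\circ$ eigenvalues of $\Phi^\circ\Phi^{\circ\top}$ lie in $[0,\lambda]$. Finally, $\Phi-\Phi^\circ$ has rank $o(N)$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $Y=Y_0+Y_1\in\R^m$, with $m\to\infty$. Suppose that $Y_1$ is tame, that $Y_0$ is Gaussian (possibly noncentered or constant) with values in a subspace of dimension $o(m)$, and that $\Sigma=\E YY^\top\succeq I/C$. Let $\hat\Sigma$ be the empirical second moment matrix of $q\ge\epsilon m$ independent copies of $Y$.

There is $\vartheta>0$ with the following property. If $H\succeq0$ is deterministic and has at most $\vartheta m$ eigenvalues below a fixed $\lambda>0$, then $H+\hat\Sigma\succeq I/C_\lambda$ with probability tending to one. If $q\ge m/\vartheta$, the conclusion also holds for $H=0$.
\end{lemma}

\begin{proof}
Consider vectors with $x^\top\Sigma x=1$, so that $\|x\|\le C$. They satisfy
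\[
\|\langle x,Y\rangle\|_{L^4}\le C\|\langle x,Y_0\rangle\|_{L^2}+C\le C .
\]
The Paley--Zygmund inequality gives $\E\min(|\langle x,Y\rangle|,1)\ge c_2>0$.

Let $\mathcal V$ be spanned by the values of $Y_0$ and the eigenvectors of $H$ with eigenvalue below $\lambda$. Then $\dim\mathcal V\le2\vartheta m$. Write $x=x'+x''$ with $x'\in\mathcal V$ and $x''\perp\mathcal V$. If $\|x''\|^2>\vartheta$, then $x^\top Hx\ge\lambda\vartheta$.

Let $\mathcal S$ be the set of the remaining vectors. On $\mathcal S$ we have $\langle x'',Y\rangle=\langle x'',Y_1\rangle$, and hence $x'^\top\Sigma x'\le C$. With independent signs $\epsilon_l$,
\[
\E\sup_{x\in\mathcal S}\Big|\frac1q\sum_l\epsilon_l\langle x,Y^{(l)}\rangle\Big|\le C\sqrt{\frac{\dim\mathcal V}q}+\sqrt{\frac{\vartheta\,\E\|Y_1\|^2}q}\le C\sqrt{\vartheta/\epsilon}.
\]
Choose $\vartheta$ small. Symmetrization, contraction and the bounded differences inequality show that, with probability tending to one, the empirical mean of $\min(|\langle x,Y\rangle|,1)$ is at least $c_2/2$ throughout $\mathcal S$. Then $x^\top\hat\Sigma x\ge c_2^2/4$ on $\mathcal S$.

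For the last assertion, take $\mathcal S$ to be the whole ellipsoid. The expected supremum is then at most $\sqrt{m/q}\le\sqrt\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridgeless}]
\emph{Step 1: singular values.} We claim that, for a suitable constant, the event $\mathcal A$ that all $\min(p,N)$ singular values of $\Phi$ exceed $1/C$ has probability tending to one.

In case (i), condition on $(X,V)$ and on the first $N$ neurons. Let $H$ be the training Gram matrix of those neurons, normalized by $1/N$. Let $Y$ be the training part of $\chi$, and put $q=p-N$. Lemma~\ref{lem:lift} applies by Lemma~\ref{lem:square}, \eqref{eq:split} and \eqref{eq:lower}. We have $\Phi\Phi^\top=\frac NpH+\frac qp\hat\Sigma$. If $q\le N/\vartheta$, both coefficients are bounded below. Otherwise we use the last assertion of the lemma. This proves the claim, and with it interpolation.

In case (ii), $p\asymp d$. Let $\Phi_1$ consist of the rows belonging to the first $n_1=\lfloor p/(k+1)\rfloor$ samples. Lemma~\ref{lem:square} applies to $\Phi_1$ along subsequences on which $n_1/d$ converges. Condition on $(\Phi_1,\Theta)$, and take $H=\Phi_1^\top\Phi_1$, $Y=\sigma(\Theta^\top x)$ and $q=n-n_1\ge\epsilon n$. With probability tending to one, $\|\Theta\|\le C$, all $\|\theta_l\|$ are $1+o(1)$, and distinct neurons have correlation at most $d^{-2/5}$ in absolute value. Then $Y-\E Y$ is tame, and the Hermite argument above bounds its covariance below. Since $\Phi^\top\Phi\succeq H+\frac qp\hat\Sigma$, Lemma~\ref{lem:lift} proves the claim.

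\emph{Step 2: comparison of the estimators.} Let $\lambda\le1$. Let $D_\tau$ restrict a vector to the training coordinates and multiply its gradient entries by $\sqrt\tau$, and put $\tilde\Phi=D_\tau Z$. Then $\sqrt p(w_0-w^*)=Ly$, where
\[
L=\lambda(\lambda+\tilde\Phi^\top\tilde\Phi)^{-1}\tilde\Phi^+D_\tau .
\]
On $\mathcal A$, the singular value decomposition bounds the norms of $L$, $TZL$, $LZ$ and $TZLZ$ by $C\lambda$. By \eqref{eq:transfer}, Lemma~\ref{lem:means} applies to $H=\mathbf 1_{\mathcal A}ZL$. Also,
\[
\E\big[\mathbf 1_{\mathcal A}\|P_bZLy^\circ\|^2\big]\le C\lambda^2\,\E\|P_bZ\|_F^2\le C\lambda^2n_b .
\]
Removing the conditioning as in Subsection~\ref{sec:uncond} gives $\E[\mathbf 1_{\mathcal A}\|P_bZLy\|^2]\le(C\lambda^2+o(1))n_b$. The event $\mathcal A$ does not depend on the test samples. Averaging over them and using the triangle inequality, we obtain
\[
\limsup_{d\to\infty}\E\Big[\mathbf 1_{\mathcal A}\Big(\sqrt{\eg_b(w_0)}-\sqrt{\eg_b(w^*)}\Big)^2\Big]\le C\lambda^2,
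\]
with $C$ independent of $\lambda$. Taking $\lambda=1$ shows that $\eg_b(w_0)$ is bounded in probability. The double limit now follows from Theorem~\ref{thm:main}.

\emph{Step 3: the equations at $\lambda=0$.} In case (i), $s_bt_b\le\alpha_b$ and \eqref{eq:id} give $s_a\ge1-N/p$. With \eqref{eq:sc}, this keeps $(s_a,s_c)$ in a compact subset of $(0,1]^2$ as $\lambda\downarrow0$. Every limit point solves \eqref{eq:fp} at $\lambda=0$, where Lemma~\ref{lem:stab} still gives uniqueness.

The remaining parameters range over a compact set once we include $k=\infty$, with $\varrho_c=1$. So the solution is continuous at $\lambda=0$, uniformly in $d$. By the spectral radius bound of Lemma~\ref{lem:fp}, the same is true of the coefficients of $\cE_b$ as a linear function of the $F_e$ and $S_e$. At $\lambda=0$ we have $s_bt_b=\alpha_b$ and $t_b=s_bD_b$, so \eqref{eq:id} and \eqref{eq:norm} reduce to \eqref{eq:zero}.
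\end{proof}

\section{Reduction of the replica fixed-point system}\label{app:replica}

We prove Proposition~\ref{prop:replica}. Let $\alpha=n/p$ and $\gamma=d/p$. Let $\zeta_1,\dots,\zeta_p\sim\cN(0,I_k)$ be independent of each other and of $\Theta$, and let $\varrho_{b,l}$ denote $\varrho_b$ evaluated at $\zeta_l$. Define
\begin{gather*}
L_a=\Theta^\top\Theta,\qquad L_c=(\zeta_l^\top\zeta_{l'})_{l,l'}\odot\Theta^\top\Theta,\\
M_b=\kappa_b^2L_b+\kappa_{*b}^2k_b\diag(\varrho_{b,l})_l,\qquad A=\lambda I+\sum_b\hat\Sigma_bM_b .
\end{gather*}
Write $\Tr=\lim p^{-1}\tr$. The normalized traces below are analytic and locally bounded for $\operatorname{Re}\hat\Sigma_b>0$. So their limits exist along subsequences and commute with differentiation in $\hat\Sigma$.

Denote the errors predicted in \cite{FLMS} by $\epsilon_a$ and $k\epsilon_c$. In that system $\hat q_a=\hat\Sigma_a^2\epsilon_a/\alpha$ and $\tr\hat q_c=k\hat\Sigma_c^2\epsilon_c/\alpha$. Eliminating the overlaps $f,\hat f,q,\hat q$ leaves\footnote{We follow Section 2.2 of \cite{FLMS}; the definitions of $M_{00}$ and $M_{11}$ in its Section 2.3 interchange the two coefficients. Its training errors $\hat q_a/(2\alpha)$ and $\tr\hat q_c/(2\alpha)$ also match Theorem~\ref{thm:main}, in its normalization, once the latter is divided by $\tau^2$. The derivation there is written for $\tau=1$.}
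\begin{align}
k_b\Sigma_b&=\Tr[A^{-1}M_b],\qquad \alpha/\hat\Sigma_b=\lambda_b/\lambda+\Sigma_b,\label{eq:rep1}\\
k_b\epsilon_b&=k_b(F_b+S_b)-\frac2\gamma\kappa_b^2F_b\hat\Sigma_b\Tr[A^{-1}L_b]+\sum_e\hat\Sigma_e^2\Tr\Big[A^{-1}\Big(\frac{\kappa_e^2F_e}\gamma L_e+\frac{\epsilon_e}\alpha M_e\Big)A^{-1}M_b\Big].\label{eq:rep2}
\end{align}
We keep $\lambda$ fixed, let $\hat\Sigma$ vary near the positive solution, and regard \eqref{eq:rep1} as defining $(\lambda_a,\lambda_c)$.

\subsection{The nonlinear equations}

Put
\[
\mathsf d_l=\lambda+\sum_b\hat\Sigma_b\kappa_{*b}^2k_b\varrho_{b,l},\qquad \mathsf u_l=\big(\hat\Sigma_a^{1/2}\kappa_a,\ \hat\Sigma_c^{1/2}\kappa_c\zeta_l\big)\otimes\theta_l,\qquad \mathsf U=[\mathsf u_1,\dots,\mathsf u_p].
\]
Then $A=\diag(\mathsf d)+\mathsf U^\top\mathsf U$. Let $\mathsf G=(I+\sum_l\mathsf u_l\mathsf u_l^\top/\mathsf d_l)^{-1}$, and let $\mathsf G_{-l}$ omit the $l$th term. The Schur complement and Woodbury formulas give
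\[
(A^{-1})_{ll}=\frac1{\mathsf d_l+\mathsf u_l^\top\mathsf G_{-l}\mathsf u_l},\qquad I-\mathsf G=\mathsf UA^{-1}\mathsf U^\top=\sum_l(A^{-1})_{ll}\,\mathsf u_l\mathsf u_l^\top\mathsf G_{-l}.
\]
The normalized traces of the $d\times d$ blocks of $\mathsf G$ concentrate, by the Efron--Stein inequality. By orthogonal invariance of the $\zeta_l$, their limits form a matrix $\diag(\tilde m_a,\tilde m_cI_k)$. Concentration of quadratic forms in $\theta_l$ now gives
\[
\lambda(A^{-1})_{ll}=(1+t_a+t_c\varrho_{c,l})^{-1}+o_{L^2}(1),\qquad t_b:=k_b\hat\Sigma_b(\kappa_{*b}^2+\kappa_b^2\tilde m_b)/\lambda .
\]
Define $s_b=\E[\varrho_b\hat s]$ from these $t_b$. Taking block traces of $I-\mathsf G$ yields
\[
\gamma k_b(1-\tilde m_b)=\hat\Sigma_b\kappa_b^2\Tr[A^{-1}L_b]=k_b\hat\Sigma_b\kappa_b^2s_b\tilde m_b/\lambda .
\]
Hence $\Sigma_b=s_b(\kappa_{*b}^2+\kappa_b^2\tilde m_b)/\lambda$.

Set $m_b=\hat\Sigma_b/(\alpha\lambda)$. The last display says $1/\tilde m_b=1+rs_b\kappa_b^2m_b$, and \eqref{eq:rep1} becomes \eqref{eq:m}. By \eqref{eq:MP},
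\[
m_b=\int\frac{\dd\mu}{\lambda_b+s_bg_b},\qquad m_b\tilde m_b=\int\frac{x\dd\mu}{\lambda_b+s_bg_b}.
\]
It follows that $(s,t)$ solves \eqref{eq:fp}. This solution is smooth in $(\lambda_a,\lambda_c)$, because $I-DJ$ is invertible. So the map $\hat\Sigma\mapsto(\lambda_a,\lambda_c)$ has the smooth left inverse $\hat\Sigma_b=\alpha\lambda m_b$, and is a local diffeomorphism.

\subsection{The errors}

By the formulas just obtained, with $\mathcal U$ as in \eqref{eq:value},
\[
\sum_b\Big[k_b\hat\Sigma_b(F_b+S_b)-\gamma^{-1}\kappa_b^2F_b\hat\Sigma_b^2\Tr[A^{-1}L_b]\Big]=\sum_bk_b\hat\Sigma_b(S_b+F_b\tilde m_b)=\lambda\,\mathcal U .
\]
Differentiate the left side, and write $\partial_b=\partial/\partial\hat\Sigma_b$. Then \eqref{eq:rep2} reads
\[
k_b\epsilon_b=\lambda\,\partial_b\mathcal U-\alpha^{-1}\sum_ek_e\epsilon_e\hat\Sigma_e^2\,\partial_b\Sigma_e .
\]
By \eqref{eq:rep1}, $\partial_b\lambda_e/\lambda=-\alpha\hat\Sigma_e^{-2}\mathbf 1_{b=e}-\partial_b\Sigma_e$. So \eqref{eq:rep2} is equivalent to
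\[
\partial\mathcal U/\partial\lambda_b=-\alpha_bm_b^2\epsilon_b .
\]

On the other hand, differentiating \eqref{eq:fp} gives $\mathrm ds=-J\,\mathrm dt$ and $\mathrm dt_b=-D_b\,\mathrm ds_b-\alpha_b\langle g_b\rangle_b\,\mathrm d\lambda_b$. Since $(I-JD)^{-1}J=J(I-DJ)^{-1}$ is symmetric, we obtain
\[
-\frac{\partial\mathcal U}{\partial\lambda_b}=\alpha_b\langle\psi_b\rangle_b+\sum_e\beta_e\frac{\partial s_e}{\partial\lambda_b}=\alpha_b\langle\psi_b+v_bg_b\rangle_b=\alpha_bm_b^2\cE_b .
\]
Hence $\epsilon_b=\cE_b$. \qed

\end{document}
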